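# Minimax Error Probabilities for Wavelet Coefficients under Non-Gaussian Noise in the Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—The wavelet coefficients of a periodic signal of Lipschitz regularity γ are estimated from $2^J$ samples corrupted by independent noise with a known symmetric density. The loss is the average probability that a coefficient is missed by more than a fixed ε. The order $2^{-2\gamma J/(2\gamma+1)}$ attained by thresholding is shown to be optimal among all estimators if and only if the Fisher information is finite. For normal scale mixtures with bounded density, the possible gain is bounded from both sides in terms of the characteristic function. For mixtures with a power cusp of order at most 1/2, the exact logarithmic asymptotics of the minimax loss is found for almost every ε. For γ ≥ 1, an example is constructed in which this loss falls from polynomial to stretched exponential when the sample size is multiplied by a power of its logarithm.

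Wavelet estimates of a signal can be judged by the probability that the error in a coefficient exceeds a critical level ε. This criterion was proposed in [1] and studied for thresholding in Gaussian noise in [2]. Kudryavtsev and Shestakov [3] treated independent noise coefficients with a general symmetric distribution. Up to correction factors, their bounds for the loss have order $1/m$, where $m=2^{2\gamma J/(2\gamma+1)}$, and the tail of the noise determines the threshold. Their later papers [4, 5] treat inverse problems and integrated error probabilities. We ask how far the order $1/m$ can be improved by an arbitrary estimator when the independent noise is added to the samples. This model coincides with that of [3] for Gaussian noise and differs from it otherwise.

Thresholding never improves the order. Other estimators do so exactly when the Fisher information is infinite (Theorem 1), and Theorems 2–4 quantify the gain for bounded normal scale mixtures. For example, take the density proportional to $e^{-\theta|x|^\beta}$, whose tail belongs to the family of examples in [3]. The minimax loss $R_J^*$ then satisfies

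$$R_J^*\asymp m^{-1}\ \ (\beta>\tfrac12),\qquad R_J^*=m^{-1-\theta^4\varepsilon^2/32+o(1)}\ \ (\beta=\tfrac12),\qquad \ln\frac1{R_J^*}\asymp m^{1/2-\beta}\ \ (\beta<\tfrac12).$$

Thresholding in non-Gaussian noise under quadratic loss was studied in [6]. That irregular densities permit faster estimation of a location parameter is classical [7]; see [8, 9] for finite-sample results based on smoothed Fisher information and two-point tests. Mean square rates for linear functionals under one-sided noise were found in [10]. The present loss requires large deviation bounds at all scales, including scales at which the accuracy sought is far finer than that with which the signal itself can be estimated. Our lower bound adapts the unpredictable paths of [11, 12], which were used for signal detection in [13]. The upper bounds use one-step correction with sample splitting [14], deconvolution kernels [15], and tournaments of tests [16].

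## 1. A MODEL FOR THE SAMPLES AND A REDUCTION TO TESTING

Let $\gamma>0$ and $r=\lceil\gamma\rceil-1$. Let $\|f\|_\gamma$ be the largest of $\|f\|_\infty,\dots,\|f^{(r)}\|_\infty$ and the Hölder seminorm of $f^{(r)}$ of order $\gamma-r$. The class $\mathrm{Lip}(\gamma)$ consists of the 1-periodic functions with $\|f\|_\gamma\le L$. Put

$$n=2^J,\qquad m=n^{2\gamma/(2\gamma+1)},\qquad t=m^{-1/2}=(m/n)^\gamma,\qquad f_i=f(i/n).$$

We observe $X_i=f_i+Z_i$, $1\le i\le n$, where the $Z_i$ are independent copies of a variable $Z$ with symmetric density $h$. Positive constants $c,C$ do not depend on $J$ or $f$, and all inequalities are asserted for sufficiently large $J$. We write $a_J\asymp b_J$ if $c\le a_J/b_J\le C$, and $a_J\sim b_J$ if $a_J/b_J\to1$.

Let $\psi$ be an orthonormal wavelet with $r+1$ continuous derivatives and $r+1$ vanishing moments. Assume that $\psi$ and its scaling function $\psi_0$, $\int\psi_0=1$, have compact support. Writing $\ell=2^{J-j}$, the discrete wavelet coefficients are $\mu_{j,k}(f)=\sum_iw_if_i$, where $(w_i)$ is the periodization modulo $n$ of

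$$\ell^{-1/2}\int\psi\big((i+y)/\ell-k\big)\psi_0(y)\,dy.$$

These weights are supported on an arc of at most $C\ell$ sample points. On $\mathrm{Lip}(\gamma)$ we have the standard relations [17]

$$\sum_iw_i^2=1,\qquad |w_i|\le C\ell^{-1/2},\qquad |\mu_{j,k}(f)|\le C(\ell/m)^{\gamma+1/2}.\tag{1}$$

The loss of [3] and its minimax value are

$$r_J(f)=\frac1n\sum_{j=0}^{J-1}\sum_{k=0}^{2^j-1}\mathsf P\big(|\hat\mu_{j,k}-\mu_{j,k}(f)|>\varepsilon\big),\qquad R_J^*=\inf_{\hat\mu}\sup_{f\in\mathrm{Lip}(\gamma)}r_J(f).$$

The estimators may depend on $h,\gamma,L,\varepsilon$. By (1), for a small $c_0$ the zero estimate is always within ε of the coefficients with $\ell<c_0m$, and we use it for them. The remaining $O(n/m)$ coefficients will be called *active*.

We need a fact about polynomials. Suppose that a polynomial of degree at most $r$ is bounded by $\eta$ at a fixed proportion of $N$ consecutive sample points, with $N$ large. Lagrange interpolation at $r+1$ well separated points among them bounds its $\nu$th derivative by $C\eta(n/N)^\nu$ on the whole arc. Apply this to Taylor polynomials. If $\|v\|_\gamma\le2L$ and $|v_i|\le\eta$ at a fixed proportion of the $N$ points, then on the arc

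$$|v^{(\nu)}|\le C\big(\eta+(N/n)^\gamma\big)(n/N)^\nu,\qquad 0\le\nu\le r.\tag{2}$$

For the lower bounds we use a version of Assouad's argument. Fix $\varepsilon'>\varepsilon$, take the scale with $C_1m\le\ell<2C_1m$, and let $g_k$ be the periodization of $\varepsilon'\ell^{-1/2}\psi(2^jx-k)$. Then $\mu_{j,k}(g_k)\to\varepsilon'$. Divide the circle into arcs of $A_0\ell$ points, where $A_0$ is a large fixed power of two. In each arc select one $k$ for which both $g_k$ and the weights of $\mu_{j,k}$ are supported in that arc. For large $C_1\ge1$, all sums $\sum\pm g_k$ over the selected $k$ have norm at most $L/2$.

Let $U$ be a random function with independent restrictions to the arcs, such that $\|U\|_\gamma\le L/2$ and $\|U\|_\infty=o(t)$ uniformly. Take $f=U+\sum\pm g_k$ with independent fair signs. Each selected coefficient exceeds ε in absolute value, so an estimate within ε of it reveals the corresponding sign. Observations on the other arcs are independent of this sign and of the observations on its arc. Hence

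$$R_J^*\ge\frac cm\min_k\|Q_k^+\wedge Q_k^-\|,\tag{3}$$

where $Q_k^\pm$ is the law of the observations on the arc given the sign, and $\|P\wedge Q\|=\int\min(dP,dQ)$.

For nonrandom signals this overlap is controlled by

$$B(u)=-\ln\int\sqrt{h(x)h(x-u)}\,dx.$$

If $P,Q$ correspond to two signals with difference $v$, and $\max_iB(v_i)\le1$, then

$$\|P\wedge Q\|\ge\exp\big(-\mathcal B-2\sqrt{\mathcal B}\big),\qquad\mathcal B=\sum_iB(v_i).\tag{4}$$

Indeed, the overlap equals $e^{-\mathcal B}\tilde{\mathsf E}e^{-|T|/2}$, where $T=\ln(dP/dQ)$ and $\tilde{\mathsf E}$ refers to the product law proportional to $\sqrt{dP\,dQ}$. The summands of $T$ are centered under this law, by the symmetry of $h$. The inequality $xy\ln^2(x/y)\le(x-y)^2$ bounds their variances by $8(e^{B(v_i)}-1)\le16B(v_i)$. Jensen's inequality gives (4).

## 2. THRESHOLDING AND THE FISHER INFORMATION

Consider hard or soft thresholding of the empirical coefficients $\sum w_iX_i$, with nonrandom thresholds $T_{j,k}\in[0,\infty]$. Infinite thresholds give loss $O(1/m)$.

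For a lower bound take $f=\sum g_k$. A selected coefficient is estimated within ε only if $W=\sum w_iZ_i$ lies in a certain nonrandom interval of length $2\varepsilon$. The characteristic function of $Z$ satisfies $|\hat h(\omega)|\le e^{-c\omega^2}$ near zero. By (1), $|\mathsf Ee^{i\omega W}|\le e^{-c\omega^2}$ for each fixed $\omega$ and large $J$. Suppose that the probability of the interval tended to one along a subsequence. Then translates of $W$ would have a subsequential limit law with compact support and a real analytic density, which is impossible. Thus the loss is at least $c/m$.

Let $\mathcal I=\int h'^2/h$, with $\mathcal I=\infty$ if $h$ has no absolutely continuous version. If $\mathcal I<\infty$, then $B(u)\le Cu^2$ for small $u$. Relations (3) and (4) with $U=0$ give $R_J^*\ge c/m$.

Now let $\mathcal I=\infty$. By [18, Theorem 4.2], $\mathcal I$ is the supremum of $(\mathsf Eq'(Z))^2/\mathsf Eq^2(Z)$ over compactly supported $C^1$ functions. Given $\delta>0$, smoothing and centering therefore yield a bounded $q$ with two bounded derivatives such that

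$$\mathsf Eq(Z)=0,\qquad\mathsf Eq'(Z)=1,\qquad\mathsf Eq^2(Z)\le\delta.$$

The function $F(u)=\mathsf E\arctan(u+Z)$ is smooth, and $F'\ge c$ on $[-L,L]$. For an equispaced design and independent centered errors of bounded variance, local polynomials estimate a γ-Hölder function with mean square error $O(t^2)$, uniformly in the point [19, Section 1.6]. Apply this to $F\circ f$, using the variables $\arctan X_i$ with indices of one parity. Then project onto $F([-L,L])$ and invert $F$. For each $i$ we obtain an estimate $\tilde f_i$, based on the opposite parity, such that $u_i=f_i-\tilde f_i$ satisfies $\mathsf Eu_i^2\le Ct^2$. Put

$$\hat\mu_{j,k}=\sum_iw_i\big[\tilde f_i+q(X_i-\tilde f_i)\big].\tag{5}$$

The error is $\sum w_i[q(Z_i+u_i)-u_i]$. Within one parity the brackets are conditionally independent, with means at most $C_qu_i^2$ in absolute value and variances at most $2\delta+C_qu_i^2$. The mean absolute error is therefore at most

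$$2(2\delta+C_qt^2)^{1/2}+C_q\ell^{1/2}t^2.$$

This is $2\sqrt{2\delta}+o(1)$ for $\ell\le m^{3/2}$, and there are only $O(n/m^{3/2})$ other coefficients. By Markov's inequality, $\limsup mR_J^*\le C\sqrt\delta$. Letting $\delta\to0$ completes the proof of the first result.

**Theorem 1.** *For every symmetric density $h$, the least maximal loss of hard or soft thresholding with nonrandom thresholds has order $1/m$. If $\mathcal I<\infty$, then $R_J^*\asymp1/m$. If $\mathcal I=\infty$, then $R_J^*=o(1/m)$.*

## 3. A LOWER BOUND FOR NORMAL SCALE MIXTURES

From now on $h=\mathsf E\phi_\sigma$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density, $\sigma>0$ is random, and $\mathsf E\sigma^{-1}<\infty$. The last condition means that $h$ is bounded. No moments of $Z$ are assumed. The function $\hat h$ is positive and decreasing on $[0,\infty)$, so

$$\omega\hat h(\omega)\le\int_0^\infty\hat h=\pi h(0).\tag{6}$$

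Define

$$I(x)=\int_0^x\omega^2\hat h^2(\omega)\,d\omega,\qquad D(x)=\int_0^x\min(m,\omega^2)\hat h^2(\omega)\,d\omega.$$

For $K$ between two fixed powers of $J$, let $\Omega_J(K)$ be the **largest** root of

$$nI(x)=Kx^{2+1/\gamma},\qquad\text{and put}\qquad\Lambda_J(K)=D(\Omega_J(K)).\tag{7}$$

By (6), this root exists, tends to infinity, and is at most $(Cn/K)^{\gamma/(\gamma+1)}$. Moreover, $c\le\Lambda_J(K)\le C\sqrt m$.

Let $S^2=\sigma^2+\sigma'^2$, where $\sigma'$ is an independent copy of $\sigma$. We shall use

$$\hat h^2(\omega)=\mathsf Ee^{-S^2\omega^2/2},\qquad\int_0^x\omega^\nu e^{-S^2\omega^2/2}d\omega\asymp\min(x,1/S)^{\nu+1},\quad\nu=0,2.\tag{8}$$

Take $K=c_*J^{-1-1/\gamma}$ and write $\Lambda=\Lambda_J(K)$. For $y>\Omega_J(K)$,

$$\int_{y/2}^y\hat h^2\le4I(y)/y^2\le4Ky^{1/\gamma}/n.$$

Summing over dyadic intervals gives, for all $x>0$,

$$D(x)\le\Lambda+CKmx^{1/\gamma}/n.\tag{9}$$

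We now construct a perturbation $U$ for (3) that hides the narrow components of the noise. Let $N$ be the largest power of two not exceeding $c_2m/\Lambda$. The small constants $c_2,c_*$ will be chosen last, and the constants in (10)–(12) do not depend on them. We have $N\to\infty$ and $N\le m$. Divide each arc into blocks of $N$ points.

Choose a smooth function $0\le\Phi\le1$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. On a block, translated so that its indices are $1,\dots,N$, put

$$U(x)=\sum_{d=1,2,4,\dots,N/2}\alpha_d\sum_{\nu=1}^{N/d-1}\zeta_{d,\nu}\Phi(nx/d-\nu),\qquad\alpha_d=\frac{c_1}J\Big(\frac dn\Big)^\gamma.$$

The $\zeta_{d,\nu}$ are uniform on $[-1,1]$ and independent, within and across blocks. Each value of $d$ contributes at most $Cc_1/J$ to $\|U\|_\gamma$. Thus $\|U\|_\gamma\le L/2$ for a small fixed $c_1$, and $\|U\|_\infty\le Ct/J$.

Fix a block and a sign. The signal values $u_i=\pm g_k(i/n)+U_i$ satisfy $|u_i|\le Ct$. Split the density into

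$$h_1=\mathsf E[\phi_\sigma;\sigma>t],\qquad h_2=\mathsf E[\phi_\sigma;\sigma\le t].$$

We show that the law of the block is close to the product law with marginal density $\bar h=h_1/\int h_1$, which does not depend on the sign.

First we remove the shift from $h_1$. Uniformly in large $J$ we have $h_1(x)\ge ce^{-Cx^2}$. The Cauchy–Schwarz inequality gives

$$\int x^2h_1'^2/h_1\le\mathsf E\int x^4\sigma^{-4}\phi_\sigma=3.$$

By (8) and (9),

$$\|h_1'\|_2^2\le C\mathsf E[S^{-3};S>t]\le CI(\sqrt m)=CD(\sqrt m)\le C\Lambda.$$

Treating $|x|\le1$ and $|x|>1$ separately, we get $\int h_1'^2/h_1\le C\Lambda$. The squared Hellinger distance between $h(x-u_i)$ and $h_1(x)+h_2(x-u_i)$ is at most

$$\int\big(\sqrt{h_1(x-u_i)}-\sqrt{h_1(x)}\big)^2dx\le C\Lambda/m.\tag{10}$$

Making this replacement throughout the block changes its law by at most $C\sqrt{c_2}$ in total variation.

Next we average over $U$. Put $\varrho=h_2*h_2=\mathsf E[\phi_S;\sigma,\sigma'\le t]$. For $\sigma,\sigma'\le t$, the product $\phi_\sigma(x-u)\phi_{\sigma'}(x-u')$ equals $\phi_S(u-u')$ times a normal density in $x$ with variance at most $t^2$ and mean between $u$ and $u'$. With $p_0=\int h_2$, it follows that for $|u|,|u'|\le Ct$,

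$$\int\frac{(h_1+h_2(\cdot-u))(h_1+h_2(\cdot-u'))}{\bar h}\le(1-p_0)\big(1+p_0+C\varrho(u-u')\big)\le1+C\varrho(u-u').$$

Let $U'$ be an independent copy of $U$ and $\Delta_i=U_i-U_i'$. The $\chi^2$ divergence of the modified block law from $\bar h^{\otimes N}$ satisfies

$$1+\chi^2\le\mathsf E\prod_{i=1}^N\big(1+C\varrho(\Delta_i)\big)\le\sum_{\nu\ge0}(C\Theta)^\nu.\tag{11}$$

Here $\Theta$ is any nonrandom bound, valid for all $0\le i'<N$, on

$$\sum_{i>i'}\mathsf E[\varrho(\Delta_i)\mid\Delta_1,\dots,\Delta_{i'}].$$

The second inequality in (11) follows by expanding the product and summing successively over the last index.

To find $\Theta$, let $y=\min(i-i',N-i)$. At most three indices have $y<2$, and each contributes at most $\varrho(0)\le h(0)p_0=o(1)$. For the other indices choose the power of two $d$ with $2d\le y<4d$. At most $4d$ indices correspond to a given $d$.

If $\nu$ is an integer nearest to $i/d$, the bump multiplying $\zeta_{d,\nu}$ equals one at $i$ and vanishes at $1,\dots,i'$. Given $U'$ and all the other variables $\zeta$, the difference $\Delta_i$ is therefore uniform on an interval of length $2\alpha_d$. Its contribution is at most

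$$\mathsf E\big[\min(1/S,1/\alpha_d);\,S\le\sqrt2\,t\big]\le CD(1/\alpha_d)/m.$$

For the last inequality, use the first formula in (8) and restrict the integral defining $D$ to $\omega\le\min(1/S,1/\alpha_d)$. This upper limit is at least $\sqrt{m/2}$ on the indicated event. Now (9) shows that we may take

$$\Theta=o(1)+C\sum_d\big(d\Lambda/m+KJ^{1/\gamma}\big)\le o(1)+C(c_2+c_*).\tag{12}$$

For small $c_2,c_*$, relations (10)–(12) place the block laws for both signs within $1/4$ of $\bar h^{\otimes N}$ in total variation. Their overlap is at least $1/2$. An arc contains $O(\Lambda)$ independent blocks, and the overlap of products is at least the product of the overlaps. Substitution into (3) yields the following bound.

**Theorem 2.** *For every $\gamma>0$ and every normal scale mixture with bounded density, there are positive constants $c_*,c,C$ such that, for all large $J$,*

$$R_J^*\ge\frac cm\exp\big\{-C\Lambda_J(c_*J^{-1-1/\gamma})\big\}.$$

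## 4. AN UPPER BOUND FOR NORMAL SCALE MIXTURES

We again use (5), with a new preliminary estimate and a new function $q$. Recall Bernstein's inequality: a sum of independent centered variables bounded by $a$, with total variance at most $v$, is at least $x>0$ with probability at most $\exp\{-x^2/(2v+2ax/3)\}$.

Let $\Omega=\Omega_J(C_*J)$, where $C_*$ is large. Put $\tilde h=h*\phi_{1/\Omega}$, $S_\Omega^2=S^2+\Omega^{-2}$, and

$$\Psi(u)=\mathsf E\big[\tilde h(Z)-\tilde h(Z+u)\big]=\frac1\pi\int_0^\infty(1-\cos\omega u)\hat h^2(\omega)e^{-\omega^2/(2\Omega^2)}d\omega.$$

The integral shows that $\sqrt\Psi$ is subadditive. We also have

$$\Psi(u)=\mathsf E[\phi_{S_\Omega}(0)-\phi_{S_\Omega}(u)]\asymp\mathsf E\min(S_\Omega^{-1},u^2S_\Omega^{-3}).$$

Thus $\Psi$ increases with $|u|$, and $\Psi(x/\Omega)\le Cx^2\Psi(1/\Omega)$ for $|x|\le1$. From (8) and Plancherel's identity, respectively,

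$$\Psi(u)\ge c\int_0^\Omega\min(1,u^2\omega^2)\hat h^2(\omega)\,d\omega,\tag{13}$$

$$\mathsf E\big[\tilde h(Z+u)-\tilde h(Z+u')\big]^2\le2h(0)\Psi(u-u').\tag{14}$$

*The preliminary estimate.* Fix an integer $s\ge2$. Let $0<\lambda\le\Omega$, and let $M\to\infty$ with $M=o(n)$. From the observations in one residue class modulo $s$, we construct $\tilde f\in\mathrm{Lip}(\gamma)$ such that the errors $u_i=f_i-\tilde f_i$ satisfy

$$\sum_i|u_i|\,\mathbf 1(|u_i|>C_0/\lambda)\le CM(M/n)^\gamma\tag{15}$$

with probability at least $1-e^{-cM\Psi(1/\lambda)}$. The constants, including $C_*$, may depend on $s$ but not on $\lambda$ or $M$.

Divide the indices into blocks of between $N$ and $2N$ points, where now $N=\lceil\delta n\Omega^{-1/\gamma}\rceil$. Then $N\to\infty$ and $N=o(n)$. On a block with left endpoint $x_0$, consider the polynomials in $x-x_0$ of degree at most $r$ with coefficients in $n^{-2}\mathbf Z\cap[-L-1,L+1]$. There are at most $n^C$ of them. One of them, $P^0$, is within $C\delta^\gamma/\Omega$ of $f$ on the block. Fix $\delta$ so small that

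$$|f_i-P_i^0|\le1/\Omega,\qquad\Psi(f_i-P_i^0)\le\Psi(1/\Omega)/4.$$

Let $\hat P$ maximize $\sum\tilde h(X_i-P_i)$, the sum being over the available indices of the block.

Suppose that $|P_i-f_i|>1/\lambda$ at half or more of these indices. Then $\Xi=\sum\Psi(f_i-P_i)$ is at least $cN\Psi(1/\lambda)$, and at least twice the corresponding sum for $P^0$. The criterion at $P^0$ minus that at $P$ has mean at least $\Xi/2$ and bounded summands. By (14), its variance is at most $C\Xi$. Hence the probability that any such $P$ is selected is at most

$$n^Ce^{-2cN\Psi(1/\lambda)}\le n^{-1}e^{-cN\Psi(1/\lambda)}.$$

The last inequality holds for large $C_*$, since (7) and (13) give $N\Psi(1/\Omega)\ge c\delta C_*J$.

If no such $P$ is selected, the polynomial fact of Section 1, applied to $\hat P-P^0$, gives $|\hat P-f|\le C_2/\lambda$ throughout the block. Otherwise, say that the block fails. Blocks are independent, so at least $\nu$ of them fail with probability at most $e^{-c\nu N\Psi(1/\lambda)}$. Taking $\nu=\lceil M/(2N)\rceil$, we see that failed blocks cover at most $M$ points with the required probability.

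Choose $\tilde f\in\mathrm{Lip}(\gamma)$ within $C_2/\lambda$ of the fitted polynomials at all but at most $M$ points, or put $\tilde f=0$ if there is no such function. There are finitely many possible fits, so this choice can be fixed in advance for each. On the event just described, $f$ itself is a candidate. Therefore $|u_i|\le2C_2/\lambda$ outside at most $2M$ points. By (2) on arcs of $\lceil4M\rceil$ points,

$$\max_i|u_i|\le C\big(1/\lambda+(M/n)^\gamma\big).$$

For large $C_0$, the sum in (15) vanishes if $(M/n)^\gamma\le1/\lambda$. Otherwise it has at most $2M$ nonzero terms, each $O((M/n)^\gamma)$. This proves (15).

*The correction.* Let $g(u)=u\chi(u)$, where $\chi$ is even, $0\le\chi\le1$, and $1-\chi\le Cn^{-2}$ on $[-C_0,C_0]$. We require that, for some $A_g\ge1$,

$$|\hat g(v)|\,\hat h(y)/\hat h(vy)\le A_g(1+v)^{-2}\qquad(v,y>0).\tag{16}$$

Under the doubling condition

$$\hat h(2\omega)\ge c\,\hat h(\omega)\qquad(\omega>0),\tag{17}$$

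the ratio in (16) grows at most polynomially in $v$. A fixed smooth compactly supported $\chi$, equal to one on $[-C_0,C_0]$, then gives $A_g=O(1)$.

Without (17), let $\chi$ be the convolution of $\mathbf 1_{[-5J,5J]}$ with the probability density proportional to

$$\Big(\frac{\sin(x/(2J))}{x/(2J)}\Big)^{2J}.$$

This density has spectrum in $[-1,1]$, mass $O(4^{-J})$ outside $[-4J,4J]$, and first absolute moment $O(J)$. Since $\hat h$ decreases, (16) holds with $A_g=4\|g\|_1=O(J^2)$.

Define

$$G(u)=\frac1{I(\lambda)}\int_0^\lambda y\,\hat h^2(y)\,g(yu)\,dy,\qquad\hat q(\omega)=\frac1{I(\lambda)\hat h(\omega)}\int_0^\lambda\hat h^2(y)\,\hat g(\omega/y)\,dy.\tag{18}$$

The ratio $G(u)/u$ is an average of the values $\chi(yu)$, $y\le\lambda$. Thus $|G(u)-u|\le|u|$ for all $u$, and $|G(u)-u|\le Cn^{-2}|u|$ for $|u|\le C_0/\lambda$.

Put $F(y)=y\hat h(y)\mathbf 1(0<y\le\lambda)$, so that $\|F\|_2^2=I(\lambda)$. By (16), for $\omega>0$,

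$$|\hat q(\omega)|\le\frac{A_g}{I(\lambda)}\int_0^\infty F(\omega/v)\frac{dv}{v(1+v)^2}.$$

Minkowski's inequality in $L^2$ and in $L^1$ gives

$$\|q\|_2^2\le CA_g^2/I(\lambda),\qquad\|q\|_\infty\le CA_g\sqrt{\lambda/I(\lambda)}.\tag{19}$$

Fourier inversion in (18) gives $\mathsf Eq(Z+u)=G(u)$.

In (5), use the preliminary estimate from class 0 for $i\not\equiv0\pmod s$, and that from class 1 for $i\equiv0$. The error is

$$\sum_iw_i\big[G(u_i)-u_i\big]+\sum_iw_i\big[q(Z_i+u_i)-G(u_i)\big].$$

If both preliminary estimates satisfy (15), the first sum has absolute value at most

$$C(m/\ell)^{1/2}(M/m)^{1+\gamma}+o(1).\tag{20}$$

Split the second sum into the two groups of indices. Given the preliminary estimate used for a group, its terms are independent and centered. They are bounded by $C\ell^{-1/2}\|q\|_\infty$ and have variances at most $h(0)\|q\|_2^2w_i^2$. Consequently, whenever (20) is at most $\varepsilon/2$,

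$$\mathsf P(|\hat\mu_{j,k}-\mu_{j,k}|>\varepsilon)\le2e^{-cM\Psi(1/\lambda)}+4\exp\Big\{-cA_g^{-2}\min\Big(I(\lambda),\sqrt{\ell I(\lambda)/\lambda}\Big)\Big\}.\tag{21}$$

Take $s=2$ and $M=\eta m$, with $\eta$ so small that (21) applies to every active coefficient. Write $\Lambda=\Lambda_J(C_*J)$ and choose $\lambda$ by $D(\lambda)=\Lambda/2$. Then

$$I(\lambda)\ge\Lambda/2,\qquad m\int_\lambda^\Omega\hat h^2\ge\Lambda/2.$$

The second inequality gives $m\Psi(1/\lambda)\ge c\Lambda$ by (13), and $m/\lambda\ge c\Lambda$ by (6). Summing (21) over the active coefficients proves the counterpart of Theorem 2.

**Theorem 3.** *For every $\gamma>0$ and every normal scale mixture with bounded density, there are positive constants $C_*,c,C$ such that, for all large $J$,*

$$R_J^*\le\frac Cm\exp\big\{-cJ^{-4}\Lambda_J(C_*J)\big\}.$$

*Under condition (17), the factor $J^{-4}$ can be omitted.*

The cutoff in (7) depends only on $n/K$. The cutoffs in Theorems 2 and 3 thus correspond to sample sizes that differ by a power of $J$. Section 6 examines the effect of this difference.

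## 5. EXACT EXPONENTS FOR DENSITIES WITH A CUSP

Suppose now that the mixture satisfies

$$\hat h(\omega)\sim b\,\omega^{-1-\beta}\quad(\omega\to\infty),\qquad b>0,\quad0<\beta\le\tfrac12.\tag{22}$$

Then (17) holds. Let $\Psi_\infty(u)=\frac12\|h-h(\cdot-u)\|_2^2$, which is the function $\Psi$ for $\Omega=\infty$. It increases with $|u|$ and satisfies (14) with $\tilde h=h$. By (22), $\Psi_\infty(u)/u^2\to\infty$ as $u\to0$.

As in Section 3, $\int x^2h'^2/h\le3$. The complement of any fixed neighborhood of zero therefore contributes $O(u^2)$ to the squared $L^2$ and Hellinger distances between $h$ and $h(\cdot-u)$. Continuity of $h$ at zero gives $B(u)\sim\Psi_\infty(u)/(4h(0))$. Put $p=1+2\beta$. Evaluating the Fourier integral for $\Psi_\infty$, we find that, as $u\to0$,

$$B(u)\sim\kappa|u|^p,\qquad\kappa=\frac{b^2}{8h(0)\Gamma(2+2\beta)\cos\pi\beta}\qquad(\beta<\tfrac12),\tag{23}$$

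$$B(u)\sim\frac{\kappa_0}2u^2\ln\frac1{|u|},\qquad\kappa_0=\frac{b^2}{4\pi h(0)}\qquad(\beta=\tfrac12).\tag{24}$$

*The case $\beta=1/2$.* By (24), $\sum_iB(2g_k(i/n))\sim\kappa_0\varepsilon'^2\ln m$. Apply (3) and (4) with $U=0$ and let $\varepsilon'\downarrow\varepsilon$. This gives $R_J^*\ge m^{-1-\kappa_0\varepsilon^2+o(1)}$.

For the upper bound, use Section 4 with a fixed compactly supported $g$, $\lambda=\sqrt m/J$, and $M=m/J$. Then $\lambda\le\Omega$ and $I(\lambda)\sim\frac12b^2\ln m$. The preliminary estimates fail with probability $O(e^{-cJ^2})$, and (20) tends to zero for all active coefficients.

We need the exact size of $\|q\|_2$. For $\omega>0$, formula (18) reads

$$\hat q(\omega)=\frac{\omega\hat h(\omega)}{I(\lambda)}\int_{\omega/\lambda}^\infty\frac{\hat h^2(\omega/v)}{\hat h^2(\omega)}\,\frac{\hat g(v)}{v^2}\,dv.$$

The first ratio under the integral is at most $Cv^3$ for $\omega\ge1$, and tends to $v^3$ as $\omega\to\infty$. The integral is therefore $O(\min(1,\lambda/\omega))$ for $\omega\ge1$. Uniformly for $J\le\omega\le\lambda/J$, its modulus tends to

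$$\Big|\int_0^\infty v\hat g(v)\,dv\Big|=\pi g'(0)=\pi.$$

For $\omega\le1$, (18) gives $\hat q=O(1/I(\lambda))$. By Plancherel's identity,

$$h(0)\|q\|_2^2\sim\frac{\pi h(0)}{I(\lambda)}\sim\frac1{2\kappa_0\ln m}.$$

By (19), the centered summands in the error are $O(m^{-1/4})$.

Fix a small $\delta>0$. By Bernstein's inequality, the sum over $i\not\equiv0$ exceeds $(1-2\delta)\varepsilon$ in absolute value with probability at most $m^{-(1-2\delta)^2\kappa_0\varepsilon^2+o(1)}$. By (1), $\sum_{i\equiv0}w_i^2\le C/s$ with $C$ independent of $s$. For a large fixed $s$, the same probability bound therefore holds for the event that the other sum exceeds $\delta\varepsilon$ in absolute value. Letting $\delta\to0$ gives $R_J^*\le m^{-1-\kappa_0\varepsilon^2+o(1)}$.

*The case $\beta<1/2$.* The exponent is given by a deterministic extremal problem, in the spirit of the modulus of continuity of [20]:

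$$V_J(\varepsilon)=\inf\Big\{\sum_{i=1}^n|v_i|^p:\ v\text{ is 1-periodic},\ \|v\|_\gamma\le2L,\ \max_{j,k}|\mu_{j,k}(v)|>2\varepsilon\Big\}.\tag{25}$$

Taking $v=2g_k$ gives $V_J(\varepsilon)\le Cmt^p$. Only an active coefficient can meet the last constraint in (25), and then Hölder's inequality and (1) give $\sum|v_i|^p\ge c\ell^{1-p/2}$. Hence

$$V_J(\varepsilon)\asymp mt^p=m^{1/2-\beta}.$$

A nearly extremal $v$ tends to zero uniformly, by equicontinuity. Some coefficient of the two signals $\pm v/2$ differs by more than $2\varepsilon$, so $R_J^*$ is at least their overlap divided by $2n$. Relations (4) and (23) give

$$\ln(1/R_J^*)\le(1+o(1))\kappa V_J(\varepsilon).$$

For the converse, first consider coefficients with $\ell\ge J^{4\gamma+6}m$. Apply (21) with $s=2$, $\lambda=J\sqrt m\le\Omega$, and $M=J^2m$. The bound (20) tends to zero. Also $M\Psi(1/\lambda)\ge cI(\lambda)$ and $\ell/\lambda\ge\lambda\ge cI(\lambda)$. The error probability is thus at most $6e^{-cI(\lambda)}$. This is negligible, since $I(\lambda)\asymp J^{1-2\beta}mt^p$.

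Fix any other active coefficient $\mu$, and write $V'=V_J(\varepsilon-J^{-2})$. Choose $A>4\gamma+6$ with $A(\gamma-r)\ge3$. Take an arc $\mathcal W$ of $\lceil J^Am\rceil$ points whose middle third supports the weights of $\mu$. Define a pseudometric on $\mathrm{Lip}(\gamma)$ by

$$d^2(f,f^*)=\sum_{i\in\mathcal W}\Psi_\infty(f_i-f_i^*).$$

We claim that, uniformly over pairs with $|\mu(f)-\mu(f^*)|>2\varepsilon$,

$$d^2(f,f^*)\ge(1+o(1))\,4h(0)\kappa V'.\tag{26}$$

It suffices to treat pairs with $d^2(f,f^*)=O(mt^p)$. For such a pair, $v=f-f^*$ exceeds $t$ in absolute value at only $O(m)$ points of $\mathcal W$. By (2),

$$|v^{(\nu)}|\le C(m/n)^{\gamma-\nu}\quad\text{on }\mathcal W,\qquad0\le\nu\le r.\tag{27}$$

Let $0\le\xi\le1$ be a smooth cutoff supported in $\mathcal W$, equal to one on its middle third, with $|\xi^{(\nu)}|\le C(J^Am/n)^{-\nu}$ for $\nu\le r+1$. Leibniz's rule and (27) give

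$$\|\xi v\|_\gamma\le2L+CJ^{-A(\gamma-r)}.$$

Hence $\xi v/(1+CJ^{-3})$ is admissible in the problem defining $V'$, and $\sum_{\mathcal W}|v_i|^p\ge V'$. Since $|v|\le Ct$ on $\mathcal W$, relation (23) proves (26).

Partition $\mathrm{Lip}(\gamma)$ into cells of uniform diameter at most $tJ^{-A}$ on $\mathcal W$. Rounding the Taylor coefficients on $O(J^{A+A/\gamma})$ subarcs shows that $\exp(J^C)$ cells suffice. Their squared $d$-diameters are at most $CJ^{A(1-p)}mt^p=o(V')$.

Choose a representative $a$ of each cell and give the cell the score $\sum_{\mathcal W}h(X_i-a_i)$. Say that two cells *conflict* if they contain signals whose values of $\mu$ differ by more than $2\varepsilon$. By (26), no cell conflicts with itself. Retain the cells that score strictly higher than every cell conflicting with them. Retained cells do not conflict, so the range of $\mu$ on their union has length at most $2\varepsilon$. Take its midpoint as the estimate, or zero if no cell is retained. The error is at most ε whenever the cell of the true signal $f$ is retained.

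Let $a$ represent that cell and $a^*$ a conflicting one. By (26) and the bound on the diameters,

$$d^2(a,a^*)\ge(1+o(1))\,4h(0)\kappa V'.$$

The difference of their scores has mean $d^2(f,a^*)-d^2(f,a)\sim d^2(a,a^*)$. By (14), its variance is at most $2h(0)d^2(a,a^*)$.

If $d^2(a,a^*)>C_3V'$ for a sufficiently large fixed $C_3$, Bernstein's inequality bounds the probability of a nonpositive difference by $e^{-\kappa V'}$. Otherwise (27) applies to $a-a^*$. The summands then tend to zero uniformly, because $h$ is uniformly continuous, and the same inequality gives

$$\exp\Big\{-(1+o(1))\frac{d^2(a,a^*)}{4h(0)}\Big\}\le e^{-(1+o(1))\kappa V'}.$$

The union bound over the cells costs a factor $\exp(J^C)=e^{o(V')}$. Thus $\ln(1/R_J^*)\ge(1+o(1))\kappa V'$.

Finally, the functions $V_J(\cdot)/m^{1/2-\beta}$ are nondecreasing and, for large $J$, bounded uniformly on any compact interval in $(0,\infty)$. The integral over such an interval of

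$$\big[V_J(\varepsilon)-V_J(\varepsilon-J^{-2})\big]/m^{1/2-\beta}$$

is therefore $O(J^{-2})$. These integrals are summable, so the integrand tends to zero for almost every ε. We have proved the following statement.

**Theorem 4.** *Let $\gamma>0$, and let $h$ be a normal scale mixture satisfying (22). If $\beta=1/2$, then for every $\varepsilon>0$,*

$$R_J^*=m^{-1-b^2\varepsilon^2/(4\pi h(0))+o(1)}.$$

*If $\beta<1/2$, then for every $\varepsilon>0$,*

$$(1+o(1))\,\kappa V_J(\varepsilon-J^{-2})\le\ln(1/R_J^*)\le(1+o(1))\,\kappa V_J(\varepsilon),$$

*where $\kappa$ and $V_J$ are defined in (23) and (25). Both sides have order $m^{1/2-\beta}$, and $\ln(1/R_J^*)\sim\kappa V_J(\varepsilon)$ for Lebesgue almost every ε.*

## 6. EXAMPLES

Let $h(x)=h(0)e^{-\theta|x|^\beta}$ with $\theta,\beta>0$. The Fisher information is finite exactly when $\beta>1/2$, and then Theorem 1 gives $R_J^*\asymp1/m$. For $\beta\le1/2$, the function $e^{-\theta y^{\beta/2}}$ is completely monotone, so $h$ is a normal scale mixture. Its Fourier transform is a multiple of a symmetric stable density, whose tail gives (22) with

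$$b=2h(0)\,\theta\,\Gamma(1+\beta)\sin(\pi\beta/2).$$

For $\beta=1/2$ we have $h(0)=\theta^2/4$ and $\kappa_0=\theta^4/32$. This yields the three regimes stated in the introduction.

Mixing one of these densities with $\beta\le1/2$ and a Student density changes only $b$ and $h(0)$ in Theorem 4, since the Student characteristic function decays exponentially. The same types of gain therefore occur with polynomial tails of any index.

Next let $\gamma\ge1$. We construct a single noise distribution for which the minimax loss collapses infinitely often. Put $\sigma_0=1$ and $\sigma_k=\exp(-\exp(\sigma_{k-1}^{-4}))$. Let $\sigma=\sigma_k$ with probability $p_k=2^{-k}\sigma_k$ for $k\ge1$, and let $\sigma=1$ otherwise. The density is bounded, continuous, positive, and symmetric, so it meets the conditions on the noise density in [3]. Set

$$n_k=p_k^{-2}\sigma_k^{1-1/\gamma}=4^k\sigma_k^{-1-1/\gamma}.$$

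We have

$$\hat h(\omega)\le e^{-\sigma_{k-1}^2\omega^2/2}+p_ke^{-\sigma_k^2\omega^2/2}+\sigma_{k+1}.$$

Since $\gamma\ge1$, it follows that for $x\le n_k$,

$$I(x)\le C\sigma_{k-1}^{-3}+Cp_k^2\min(x,1/\sigma_k)^3\le C\sigma_{k-1}^{-3}+Cx^{2+1/\gamma}/n_k.$$

Choose $J$ with $2^J\asymp n_k/\ln^3n_k$. At $x=\Omega_J(c_*J^{-1-1/\gamma})$, equation (7) shows that the last term is $o(I(x))$. Hence

$$\Lambda_J(c_*J^{-1-1/\gamma})\le I(x)\le C\sigma_{k-1}^{-3}=o(\ln J).$$

Now choose $J'$ with $2^{J'}\asymp n_k\ln^2n_k$, and let $m'$ be the corresponding value of $m$. Since $I(1/\sigma_k)\ge c\sigma_k^{-2-1/\gamma}/n_k$, we have $\Omega_{J'}(C_*J')\ge1/\sigma_k$. Also $\sigma_k\sqrt{m'}\to0$, so

$$\Lambda_{J'}(C_*J')\ge cm'p_k^2/\sigma_k=2^{J'(\tau-o(1))},\qquad\tau=\frac{\gamma}{(\gamma+1)(2\gamma+1)}.$$

Theorems 2 and 3 thus give infinitely many pairs $J<J'\le J+5\log_2J+O(1)$ for which

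$$R_J^*\ge J^{-1}\,2^{-2\gamma J/(2\gamma+1)},\qquad R_{J'}^*\le\exp\big\{-2^{J'(\tau-o(1))}\big\}.$$

At the first sample size, no estimator improves on thresholding by more than a logarithmic factor. At the second, which is larger only by a power of the logarithm, the minimax loss is stretched exponentially small. Theorems 2 and 3 do not locate the transition within this range.

The restriction $\gamma\ge1$ is necessary for such an example among bounded normal scale mixtures. Since $\hat h$ decreases, both $I(x)/x^3$ and $D(x)/x^3$ are nonincreasing. Write (7) as

$$x^{1/\gamma-1}=(n/K)\,I(x)/x^3.$$

For $\gamma<1$, multiplying $n/K$ by $z\ge1$ then multiplies the cutoff by at most $z^{\gamma/(1-\gamma)}$. Consequently, whenever $0\le J'-J=O(\ln J)$,

$$\Lambda_{J'}\big(c_*(J')^{-1-1/\gamma}\big)\le J^C\Lambda_J(C_*J),\qquad\text{and hence}\qquad\ln\frac1{R_{J'}^*}\le J^C\ln\frac1{R_J^*}.$$

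In particular, for $\gamma<1$ the exponents in Theorems 2 and 3 agree up to a power of $J$ at every large sample size.

## REFERENCES

1. J. Sadasivan, S. Mukherjee, and C. S. Seelamantula, in *Proc. IEEE ICASSP* (Florence, 2014), pp. 4249–4253.
2. A. A. Kudryavtsev and O. V. Shestakov, Dokl. Math. **93** (3), 295–299 (2016).
3. A. A. Kudryavtsev and O. V. Shestakov, Dokl. Math. **94** (3), 615–619 (2016).
4. A. A. Kudryavtsev and O. V. Shestakov, Inform. Primen. **12** (2), 17–23 (2018).
5. A. A. Kudryavtsev and O. V. Shestakov, Inform. Primen. **15** (4), 12–19 (2021).
6. R. Averkamp and C. Houdré, Ann. Stat. **31** (1), 110–151 (2003); **33** (5), 2164–2193 (2005).
7. I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory* (Springer, New York, 1981).
8. S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, "Finite-sample maximum likelihood estimation of location," in *Advances in Neural Information Processing Systems* **35** (2022).
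9. S. Compton and G. Valiant, arXiv:2502.05730 (2025).
10. M. Reiß and L. Selk, Bernoulli **23** (2), 1022–1055 (2017).
11. I. Benjamini, R. Pemantle, and Y. Peres, Ann. Probab. **26** (3), 1198–1211 (1998).
12. O. Häggström and E. Mossel, Ann. Probab. **26** (3), 1212–1231 (1998).
13. E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, Ann. Stat. **36** (4), 1726–1757 (2008).
14. A. Schick, Ann. Stat. **14** (3), 1139–1151 (1986).
15. L. A. Stefanski and R. J. Carroll, Statistics **21** (2), 169–184 (1990).
16. L. Birgé, Z. Wahrsch. Verw. Gebiete **65**, 181–237 (1983).
17. S. Mallat, *A Wavelet Tour of Signal Processing* (Academic, New York, 1999).
18. P. J. Huber, *Robust Statistics* (Wiley, New York, 1981).
19. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).
20. D. L. Donoho and R. C. Liu, Ann. Stat. **19** (2), 633–667 (1991).
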